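\documentclass[10pt, a4paper]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A lower bound for the Gittins index of a L\'evy process, and a converse to the Wiener-Hopf formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a real L\'evy process and a monotone payoff, the Wiener-Hopf factorisation identifies the Gittins index with the expected infimum of the payoff up to an exponential time, divided by the discount rate. This paper determines what is left of that formula without monotonicity. In Section 2 we show that it is a lower bound for the index, for every L\'evy process in $\R^d$ and every continuous payoff satisfying an integrability condition. The main result, Theorem \ref{main}, is a converse: if the process has full support, the bound is attained at every state only when the payoff is a monotone function of one linear form. In Section 4 we show that, for a non-positive payoff which is the minimum of $n$ such functions, the bound is within a factor $n$ of the index. This factor is sharp for planar Brownian motions with drift. In Section 5 we apply the results to irreversible investment with several factors and to the perpetual American put on a basket.
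\end{abstract}

\section{Introduction}

This paper concerns the family of optimal stopping problems
\begin{equation}
v(x,c)=\inf_{\tau\geq 0}E\left[\int_0^\tau g(x+X_t)e^{-rt}\,dt+ce^{-r\tau}\right],\qquad c\in\R, \label{problem}
\end{equation}
where $X$ is a L\'evy process in $\R^d$ and $r>0$. All of their stopping regions are described by the Gittins index
\begin{equation*}
\kappa(x)=\sup\{c\in\R\,\vert\,v(x,c)=c\}.
\end{equation*}
Let $T$ be an independent exponential time of rate $r$. When $d=1$, Sexton \cite[Section 3]{Sexton} shows that $r\kappa(x)$ equals $E[g(x+\inf_{t\leq T}X_t)]$ if $g$ is increasing, and gives the symmetric representation with $\sup_{t\leq T}X_t$ if $g$ is decreasing. In both cases the index coincides with
\begin{equation}
\beta(x):=\frac1r E\left[\inf_{0\leq t\leq T}g(x+X_t)\right]. \label{beta}
\end{equation}
The explicit singular controls in \cite{Sexton} all come from this identity. The expression (\ref{beta}) makes sense for any payoff and in any dimension, and it can be simulated without solving a stopping problem. We ask how far the identity $\kappa=\beta$ extends.

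For monotone payoffs the formula goes back to the L\'evy bandits of \cite{KM}. In economics it is the `record-setting bad news principle' of \cite{Boy} and \cite{BL}. It has since been developed for non-separable profits in \cite{FS}, for the monotone follower in \cite{NY}, and for random decision times in \cite{PY} and \cite{NPYZ}, in each case on the real line under a monotonicity or convexity assumption. Some non-monotone problems with one-sided stopping regions are solved in \cite{Surya}, \cite{DLU} and \cite{CST} through the linear expression $E[g(x+\inf_{t\leq T}X_t)]$, which in general differs from $r\beta(x)$. The position at which a non-monotone terminal reward is largest before time $T$ is used in \cite{Bog}. With several factors, stopping boundaries have been characterised by integral equations, as in \cite{CS} and \cite{DF}. We know of no earlier comparison of $\kappa$ with $\beta$ for general payoffs.

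In Section 2 we prove that $\kappa\geq\beta$ whenever $g$ is continuous and suitably integrable. The proof is short and combines two known ideas. The first is that the index is the value of a problem in which the process may be restarted \cite{KV}; iterated stopping times are also a classical route to factorisation identities \cite{Green}. The second is that a decision maker who sees the future does at least as well as one who does not, as in \cite{BSS}. Time reversal then identifies the value with foresight as $\beta$.

Section 3 contains the main result, Theorem \ref{main}. Suppose that the law of $X_T$ has full support. If $\kappa(x)=\beta(x)$ at a single state $x$, for a single discount rate, then $g\wedge g(x)$ is a monotone function of one linear form. So within this class the identity $\kappa=\beta$ of \cite{Sexton} holds for no non-monotone payoff on the line, and for no payoff that depends on more than one linear combination of the factors. Neither smoothness of $g$ nor a transition density is assumed.

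In Section 4 we find sharp constants in the reverse inequality for two classes of non-positive payoffs. In Section 5 we show that, for bounded profit factors, the investment rule of \cite{Sexton} written in terms of $\beta$ never overinvests. We also obtain an explicit subset of the exercise region of a perpetual basket put. It contains the region found in \cite{OS}, and in an example with many independent stocks it is asymptotically exact while the earlier explicit regions are not.

We now fix the framework. The process $X$ has c\`adl\`ag paths and $X_0=0$. Stopping times refer to its completed natural filtration and may be infinite. We write $R_t$ for the closure of $\{X_s\,\vert\,0\leq s\leq t\}$, which is a compact set. The word `increasing' is used in the weak sense.

\begin{definition}
A function $g:\R^d\to\R$ is a monotone ridge function with direction $a\neq0$ if $g(x)=h(\ip{a}{x})$ for an increasing function $h$.
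\end{definition}

\noindent
For $d=1$ these are exactly the monotone functions.

\medskip
\noindent\textbf{Assumptions}.
\begin{enumerate}
\item[1)] The payoff $g:\R^d\to\R$ is continuous, and $E[\sup_{t\leq T}|g(x+X_t)|]<\infty$ for all $x$.
\item[2)] $P(X_T\in O)>0$ for every non-empty open set $O\subset\R^d$.
\end{enumerate}

Assumption 1 is in force throughout. Assumption 2 is used only where it is stated. On the line it excludes only monotone processes and processes living on a lattice.

For any $c$ we have $r(v(x,c)-c)=\inf_\tau E[(g(x+X_T)-rc)\mathbb{I}_{[T<\tau]}]$. By Blumenthal's law a stopping time is either a.s.\ zero or a.s.\ positive. This gives the usual formula
\begin{equation}
r\kappa(x)=\inf_{\tau>0}E\left[g(x+X_T)\,\vert\,T<\tau\right], \label{ratio}
\end{equation}
and shows that immediate stopping is optimal in (\ref{problem}) if and only if $\kappa(x)\geq c$.

\section{The lower bound}

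In this section we realise each conditional law in (\ref{ratio}) as the law of a point in the range of the process. Let $\tau>0$ be a stopping time, regarded as a measurable function of the path. Its restart times are $S_0=0$ and
\begin{equation*}
S_{k+1}=S_k+\tau\left((X_{S_k+t}-X_{S_k})_{t\geq0}\right),
\end{equation*}
with $S_{k+1}=\infty$ if $S_k=\infty$. These are stopping times. The strong Markov property gives $E[e^{-rS_k}]=E[e^{-r\tau}]^k$, so $S_k\to\infty$. Let $\rho(t)=\max\{S_k\,\vert\,S_k\leq t\}$.

\begin{proposition}
\label{restart}
The law of $X_T-X_{\rho(T)}$ is the conditional law of $X_T$ given $T<\tau$. Moreover, the random compact sets $X_T-R_T$ and $R_T$ have the same law.
\end{proposition}

\begin{proof}
For a bounded Borel function $\phi$, the strong Markov property gives
\begin{align*}
E[\phi(X_T-X_{\rho(T)})]&=\sum_{k\geq0}E\left[\int_{S_k}^{S_{k+1}}\phi(X_t-X_{S_k})re^{-rt}\,dt\right]\\
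&=\sum_{k\geq0}E[e^{-r\tau}]^k\,E[\phi(X_T)\mathbb{I}_{[T<\tau]}]
=\frac{E[\phi(X_T)\mathbb{I}_{[T<\tau]}]}{P(T<\tau)}.
\end{align*}
The duality lemma \cite[Lemma II.2]{Bertoin} states that, for fixed $t$, the processes $(X_t-X_{(t-s)-})_{0\leq s\leq t}$ and $(X_s)_{0\leq s\leq t}$ have the same law. Since $X_t=X_{t-}$ a.s., the closed range of the first is $X_t-R_t$. The second claim follows by conditioning on $T$.
\end{proof}

For $a\neq0$, let $F_a$ be the set of points of $R_T$ at which $\ip{a}{\cdot}$ is smallest. The upper bound in the next theorem is the classical ladder-time argument. We include it so that the monotone case is also proved here.

\begin{theorem}
\label{lower}
For every L\'evy process in $\R^d$, every $g$ satisfying Assumption 1, every $x$ and every $a\neq0$,
\begin{equation}
\beta(x)\leq\kappa(x)\leq\frac1rE\left[\max_{y\in F_a}g(x+y)\right]. \label{sandwich}
\end{equation}
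In particular, immediate stopping is optimal in (\ref{problem}) whenever $\beta(x)\geq c$, and $\kappa=\beta$ if $g$ is a monotone ridge function.
\end{theorem}

\begin{proof}
For any $\tau>0$ the point $X_T-X_{\rho(T)}$ lies in $X_T-R_T$. Hence, by Proposition \ref{restart},
\begin{equation}
E[g(x+X_T)\,\vert\,T<\tau]-r\beta(x)=E\left[g(x+X_T-X_{\rho(T)})-\min_{b\in R_T}g(x+X_T-b)\right]\geq0. \label{deficit}
\end{equation}
Together with (\ref{ratio}) this proves the lower bound.

Now take $\tau=\inf\{t\geq0\,\vert\,\ip{a}{X_t}>\varepsilon\}$ with $\varepsilon>0$. Then $s\mapsto\ip{a}{X_{\rho(s)}}$ is increasing and $\ip{a}{X_s-X_{\rho(s)}}\leq\varepsilon$. So $\ip{a}{b}\leq\ip{a}{X_{\rho(T)}}+\varepsilon$ for all $b\in R_T$. In other words, $X_T-X_{\rho(T)}$ minimises $\ip{a}{\cdot}$ over $X_T-R_T$ to within $\varepsilon$. Proposition \ref{restart} gives
\begin{equation*}
r\kappa(x)\leq E\left[\max\left\{g(x+y)\,\Big\vert\,y\in R_T,\ \ip{a}{y}\leq\min_{b\in R_T}\ip{a}{b}+\varepsilon\right\}\right].
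\end{equation*}
As $\varepsilon\downarrow0$ these compact sets decrease to $F_a$, and dominated convergence gives the upper bound. If $g$ is a monotone ridge function with direction $a$, each point of $F_a$ minimises $g(x+\cdot)$ over $R_T$, so the two bounds agree.
\end{proof}

\begin{remark}
The lower bound is false for general Markov processes, even when $g$ is monotone. Let a chain leave $0$ at rate $\lambda$ for one of the absorbing states $\pm1$, chosen with equal probability, and let $g(x)=x\wedge0$. Then $r\beta(0)\geq-1/2$. Stopping on arrival at $1$ shows that $r\kappa(0)\leq-\lambda/(\lambda+2r)$, which is smaller when $\lambda>2r$.
\end{remark}

\section{The case of equality}

In this section we determine when the lower bound is attained. Fix $x$ and let
\begin{equation*}
f(y)=g(x+y)-g(x),\qquad N=\{y\,\vert\,f(y)<0\},\qquad m_t=\min_{b\in R_t}f(X_t-b).
\end{equation*}
By (\ref{deficit}), equality means that the last restart position can be made to attain the minimum in $m_t$, in the limit, at almost every time. A restart resets the payoff to $f(0)=0$, so it cannot be used while $m_t<0$. One point of the past must therefore remain the minimiser throughout any period on which $m$ is negative. We first turn this into a deterministic statement about $f$.

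A \emph{block} is a pair $w=(C,y)$, where $C\subset\R^d$ is compact and contains $0$ and the endpoint $y$. With the Hausdorff distance on $C$, blocks form a separable metric space. Concatenation,
\begin{equation*}
(C,y)(C',y')=(C\cup(y+C'),\,y+y'),
\end{equation*}
is continuous and associative. A block is \emph{possible} if it belongs to the support of the law of $(R_t,X_t)$ for some $t>0$. Since the increments of $X$ are stationary and independent, a concatenation of possible blocks is possible. The \emph{pieces} of a list of blocks $w_i=(C_i,y_i)$, $1\leq i\leq n$, are the sets
\begin{equation*}
A_i=y_1+\dots+y_{i-1}+C_i,
\end{equation*}
and we write $U_i=A_1\cup\dots\cup A_i$.

\begin{proposition}
\label{leader}
Suppose that $\kappa(x)=\beta(x)$. Let $w_1,\dots,w_n$ be possible blocks and let $1\leq j<n$. Assume that
\begin{equation}
\min_{b\in U_{i-1}}f(\xi-b)<0\qquad\text{for all } i>j \text{ and } \xi\in A_i. \label{covered}
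\end{equation}
Then there exists $b^*\in U_j$ such that
\begin{equation}
f(\xi-b^*)\leq f(\xi-b)\qquad\text{for all } i>j,\ \xi\in A_i \text{ and } b\in U_{i-1}. \label{leads}
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{ratio}) and (\ref{deficit}) there are stopping times $\tau_k>0$, with last restart times $\rho_k(t)$, such that the non-negative processes
\begin{equation*}
D^k_t=f(X_t-X_{\rho_k(t)})-m_t
\end{equation*}
satisfy $E[D_T^k]\to0$.

Step 1: We show that restarts become unlikely while $m$ is negative. For an integer $M\geq1$, call a time $s$ \emph{$M$-bad} if
\begin{equation*}
s\leq M,\qquad \sup_{u\leq s}|X_u|\leq M,\qquad m_s\leq-3/M.
\end{equation*}
Let $\sigma_k$ be the first $M$-bad restart time of $\tau_k$, or $\infty$ if there is none. It is a stopping time. Choose $\varepsilon>0$ so that $|f(y+z)-f(y)|\leq1/M$ whenever $|y|\leq2M$ and $|z|\leq2\varepsilon$. Choose $\delta>0$ so that $P(\sup_{t\leq\delta}|X_t|\leq\varepsilon)\geq1/2$.

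Suppose that $\sigma_k<\infty$ and that $|X_t-X_{\sigma_k}|\leq\varepsilon$ for all $t\in[\sigma_k,\sigma_k+\delta]$. For such $t$ we have $\rho_k(t)\in[\sigma_k,t]$, so $f(X_t-X_{\rho_k(t)})\geq-1/M$. On the other hand, the point of $R_{\sigma_k}$ which attains $m_{\sigma_k}$ shows that $m_t\leq-2/M$. Thus $D^k_t\geq1/M$ on this interval, and the strong Markov property gives
\begin{equation*}
E[D^k_T]\geq\frac{1}{2M}e^{-rM}(1-e^{-r\delta})\,P(\sigma_k<\infty).
\end{equation*}
Hence $P(\sigma_k<\infty)\to0$ for each $M$. By a diagonal argument and the Borel-Cantelli lemma we may pass to a subsequence along which, almost surely,
\begin{enumerate}
\item[(a)] $D^k_t\to0$ for almost every $t$;
\item[(b)] for each $M$, and all large $k$, no restart time of $\tau_k$ is $M$-bad.
\end{enumerate}

Step 2: We prove the statement for the blocks of a typical path. Choose $0=t_0<\dots<t_n$ so that $w_i$ lies in the support of the law of $(R_t,X_t)$ for $t=t_i-t_{i-1}$. Let $W_i$ be the block traced by $X-X_{t_{i-1}}$ on $[t_{i-1},t_i]$. In this step $A_i$ and $U_i$ refer to the list $W_1,\dots,W_n$, so that $U_i=R_{t_i}$. Take a path which satisfies (a), (b) and (\ref{covered}), and which is continuous at each $t_i$.

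The left side of (\ref{covered}) is continuous in $\xi$ and $A_i$ is compact, so $\sup_{t_j\leq t\leq t_n}m_t<0$. Thus for some $M$ every time in $[t_j,t_n]$ is $M$-bad. By (b), $\rho_k$ is constant on this interval for all large $k$. Let $b^*\in U_j$ be a limit point of $X_{\rho_k(t_j)}$. By (a), for $i>j$ and almost every $t\in[t_{i-1},t_i]$,
\begin{equation*}
f(X_t-b^*)=m_t\leq\min_{b\in U_{i-1}}f(X_t-b).
\end{equation*}
The values $X_t$ at these times are dense in $A_i$, by right-continuity and continuity at $t_i$. Hence (\ref{leads}) holds.

Step 3: We pass to the support. The two quantities
\begin{equation*}
\max_{i>j}\max_{\xi\in A_i}\min_{b\in U_{i-1}}f(\xi-b),\qquad
\min_{b^*\in U_j}\max_{i>j}\max_{\xi\in A_i}\max_{b\in U_{i-1}}\left(f(\xi-b^*)-f(\xi-b)\right)
\end{equation*}
are continuous functions of the list of blocks. The lists for which the first is negative and the second is positive form an open set. By Step 2 this set is null for the law of $(W_1,\dots,W_n)$, so it does not meet the support of that law. The $W_i$ are independent, so the support contains $(w_1,\dots,w_n)$.
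\end{proof}

The main result follows by applying Proposition \ref{leader} to periodic lists of blocks.

\begin{theorem}
\label{main}
Suppose that Assumptions 1 and 2 hold.
\begin{enumerate}
\item[(1)] If $\kappa(x)=\beta(x)$ at a point $x$, then $y\mapsto g(y)\wedge g(x)$ is a monotone ridge function. The converse holds if $x$ is not a local minimum of $g$.
\item[(2)] $\kappa=\beta$ on $\R^d$ if and only if $g$ is a monotone ridge function.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Sigma$ be the set of endpoints of possible blocks. For each $t>0$ the block $(R_t,X_t)$ is a.s.\ possible, so Assumption 2 implies that $\Sigma$ is dense in $\R^d$. In Steps 1--4 we suppose that $\kappa(x)=\beta(x)$. We may also suppose that the open set $N$ is non-empty, since otherwise $g\wedge g(x)$ is constant.

Step 1: We show that $\{f\geq c\}$ is convex for every $c\leq0$. Let $w=(C,y)$ be possible with $y\in N$. The list $w,w$ satisfies (\ref{covered}) with $j=1$, because the point $\xi=y+b$ of the second piece can be paired with $b\in C$. So there is $b^*\in C$ such that
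\begin{equation}
f(y+b-b^*)\leq f(y)\qquad\text{for all } b\in C. \label{two}
\end{equation}

Fix $y_0\in N$, $z\in\R^d$ and $\varepsilon>0$. We construct a block in which every point has a partner at a displacement close to $z$ or $-z$. Choose a possible block $w_0=(C_0,y')$ with $|y'-y_0|<\varepsilon$. By appending a possible block to $w_0$, obtain a possible block $w_1=(C_1,z_1)$ with $C_0\subset C_1$ and $|z_1-z|<\varepsilon$. Choose a possible block $w_2=(C_2,z_2)$ with $|z_2+z|<\varepsilon$. Put $\zeta=2z_1+2z_2$, so that $|\zeta|<4\varepsilon$, and let $w=(C,y)=w_1w_1w_2w_2w_0$. Then $y=y'+\zeta$ and
\begin{equation*}
C=C_1\cup(z_1+C_1)\cup(2z_1+C_2)\cup(2z_1+z_2+C_2)\cup(\zeta+C_0).
\end{equation*}
The first two sets are translates of each other by $z_1$, and the next two by $z_2$. The last set, translated by $z_1-\zeta$, lies in the second. Hence for every $b^*\in C$ there is $b\in C$ such that $b-b^*$ is within $5\varepsilon$ of $z$ or of $-z$.

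We have $|y-y_0|<5\varepsilon$, so $y\in N$ for small $\varepsilon$. Applying (\ref{two}) and letting $\varepsilon\downarrow0$ gives
\begin{equation*}
\min\{f(y_0+z),f(y_0-z)\}\leq f(y_0)\qquad\text{for all } y_0\in N,\ z\in\R^d.
\end{equation*}
So for $c\leq0$, no point outside $\{f\geq c\}$ is the midpoint of two points of this set. The set is closed, and it is therefore convex.

Step 2: We show that for $y\in N$ and any compact set $C$,
\begin{equation}
\max_{b\in C}f(ny+b)\leq f(y)/2\qquad\text{for all large integers } n. \label{cone}
\end{equation}
First let $y\in N\cap\Sigma$, and take $n+1$ copies of a possible block with endpoint $y$. Pairing $\xi$ with $\xi-y$ shows that (\ref{covered}) holds with $j=1$. Taking $\xi=b^*+ny$ and $b=\xi-y$ in (\ref{leads}) gives $f(ny)\leq f(y)$. By density and continuity this holds for all $y\in N$ and $n\geq1$. For large $n$ we have $f(y+b/n)\leq f(y)/2<0$ for all $b\in C$. Applying the inequality at the points $y+b/n$ gives (\ref{cone}).

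Step 3: We show that $N$ lies in a half-space. Suppose that $\lambda_1y_1+\dots+\lambda_ky_k=0$, where $\lambda_i>0$ and $w_i=(C_i,y_i)$ are possible blocks with $y_i\in N$. Let $\eta=-\max_if(y_i)/2>0$. By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large $t$ for which every $t\lambda_i$ is arbitrarily close to an integer $n_i$. Then $\zeta=\sum_in_iy_i=\sum_i(n_i-t\lambda_i)y_i$ is arbitrarily small. Using $f(0)=0$ and (\ref{cone}), we may therefore choose positive integers $n_i$ such that
\begin{equation}
f(\zeta)>-\eta,\qquad f\leq-\eta\ \text{ on } n_{i-1}y_{i-1}+C_i\ \text{ for every } i, \label{loop}
\end{equation}
where indices are read modulo $k$.

Form the list consisting of a run of $n_1$ copies of $w_1$, then a run of $n_2$ copies of $w_2$, and so on up to $w_k$. Repeat this whole list once, and let $j=n_1+\dots+n_k$. Let $\xi$ lie in a piece of the second half, belonging to a run of $w_i$. If this piece is not the first of its run, put $b=\xi-y_i$, which lies in the preceding piece. If it is the first, let $b$ be the starting point of the preceding run, so that $\xi-b\in n_{i-1}y_{i-1}+C_i$. In both cases $b$ lies in an earlier piece and $f(\xi-b)\leq-\eta$.

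Proposition \ref{leader} now gives a point $b^*$ of the first half with $f(\xi-b^*)\leq-\eta$ for every $\xi$ in the second half. The second half is the translate of the first by $\zeta$, so we may take $\xi=b^*+\zeta$. This contradicts (\ref{loop}).

Hence $0$ is not in the convex hull of $N\cap\Sigma$. There is therefore $a\neq0$ such that $\ip{a}{y}\leq0$ on $N\cap\Sigma$, and by density on $N$.

Step 4: We show that $f\wedge0$ is a monotone ridge function. Take $y,z\in\R^d$ with $\ip{a}{z}>0$ and put $c=f(y)\wedge0$. The convex set $\{f\geq c\}$ contains $y$, and by Step 3 it contains $y+sz$ for all large $s$. So it contains $y+z$. Thus $f(y+z)\wedge0\geq f(y)\wedge0$, and by continuity this also holds when $\ip{a}{z}=0$. This proves the first statement in (1).

Step 5: We prove the converse in (1). Suppose that $f\wedge0=h(\ip{a}{\cdot})$ with $h$ increasing, and that $0$ is not a local minimum of $f$. Then $h(s)<0$ for all $s<0$. Hence $f=h(\ip{a}{\cdot})$ on $\{\ip{a}{\cdot}<0\}$, and by continuity on its closure, which contains $F_a$. For $y\in F_a$ and $b\in R_T$ we get $f(y)=h(\ip{a}{y})\leq h(\ip{a}{b})\leq f(b)$. So the bounds in (\ref{sandwich}) agree.

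Step 6: We prove (2). Sufficiency is part of Theorem \ref{lower}. Suppose that $\kappa=\beta$ and that $g$ is not constant, and fix $x_0$ with $g(x_0)>\inf g$. By (1), $g\wedge g(x_0)$ is a non-constant monotone ridge function, so it has a unique unit direction $a$. If $g(x)\geq g(x_0)$, then $g\wedge g(x)$ is also a monotone ridge function. It has $g\wedge g(x_0)$ as a truncation, so its direction is $a$. Given $y,y'$ with $\ip{a}{y}\leq\ip{a}{y'}$, let $x$ be a point of $\{x_0,y,y'\}$ at which $g$ is largest. It follows that $g(y)\leq g(y')$.
\end{proof}

\begin{remark}
Assumption 2 cannot be omitted. If every coordinate of $X$ is a subordinator, then $F_a=\{0\}$ for $a=(1,\dots,1)$. Theorem \ref{lower} then gives $\kappa=\beta=g/r$ for every $g$ which satisfies Assumption 1 and is increasing in each coordinate.
\end{remark}

\section{The size of the gap}

This section measures how far apart $\beta$ and $\kappa$ can be. We take $g\leq0$, so that $\beta\leq\kappa\leq0$, and look for constants $C$ with $C\kappa\leq\beta$. Recall that $g$ is quasi-concave if all the sets $\{g\geq c\}$ are convex.

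\begin{proposition}
\label{reverse}
Let $g\leq0$ satisfy Assumption 1.
\begin{enumerate}
\item[(1)] If $g$ is the minimum of $n$ continuous monotone ridge functions, then $n\kappa\leq\beta$.
\item[(2)] If $g$ is quasi-concave, and either $d=1$ or $X$ is symmetric, then $2\kappa\leq\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Write $g=g_1\wedge\dots\wedge g_n$. Replacing $g_j$ by $g_j\wedge0$, we have $g\leq g_j\leq0$, so each $g_j$ satisfies Assumption 1. With the obvious notation, $\kappa\leq\kappa_j=\beta_j$ by Theorem \ref{lower}. Since $g\geq\sum_jg_j$, we obtain $\beta\geq\sum_j\beta_j\geq n\kappa$.

(2) If $d=1$, then $g(x)$ is the minimum of $\sup_{y\leq x}g(y)$ and $\sup_{y\geq x}g(y)$, and (1) applies. If $X$ is symmetric we use L\'evy's reflection argument. Fix $c,t>0$ and let $H=\{y\,\vert\,g(x+y)\geq-c\}$. Let $\sigma$ be the first time in a finite grid of $[0,t]$ at which $X\notin H$. On $\{\sigma\leq t\}$ the points $X_t$ and $2X_\sigma-X_t$ have the same conditional law given the path up to $\sigma$. Their midpoint is outside the convex set $H$, so at least one of them is. Hence $P(\sigma\leq t)\leq2P(X_t\notin H)$. Refining the grid gives
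\begin{equation*}
P\left(\inf_{s\leq t}g(x+X_s)<-c\right)\leq2P(g(x+X_t)<-c).
\end{equation*}
Integrating in $c$ and $t$ gives $r\beta(x)\geq2E[g(x+X_T)]$. This is at least $2r\kappa(x)$, by (\ref{ratio}) with $\tau=\infty$.
\end{proof}

The next theorem shows that neither constant can be improved. It also shows that (2) has no analogue, with any constant, for non-symmetric processes in the plane. The example has $n$ sources of loss on widely separated time scales. The infimum in (\ref{beta}) collects all of them, whereas a stopping rule does little better than it would with only one.

\begin{theorem}
\label{sharp}
Let $r>0$, $n\geq1$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(1)] There are a planar Brownian motion with drift, vectors $a_1,\dots,a_n$ with positive coordinates and a number $b>0$ such that the concave payoff
\begin{equation*}
g(x)=\min_{1\leq j\leq n}\left(b+\ip{a_j}{x}\right)\wedge0
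\end{equation*}
satisfies $\beta(0)\leq(n-\varepsilon)\kappa(0)<0$.
\item[(2)] For standard Brownian motion on the line there is a concave $g\leq0$ with $\beta(0)\leq(2-\varepsilon)\kappa(0)<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The payoffs used below grow linearly, so Assumption 1 holds. In both cases $r\kappa(0)\leq E[g(X_T)]<0$.

(1) Fix $0<\delta<b$ and let $\lambda>1$. Let $B$ be a standard planar Brownian motion and put $X_t=B_t+(0,\lambda^nt)$. Let $a_j$ have length $\lambda^j$, second coordinate $\lambda^{2j-n}/2$ and positive first coordinate. Then
\begin{equation*}
Z^j_t:=-\ip{a_j}{X_t}=W^j_{\lambda^{2j}t}-\lambda^{2j}t/2
\end{equation*}
for standard Brownian motions $W^j$, and $-g(X_t)=\max_j(Z^j_t-b)^+$.

Step 1: We estimate $\beta(0)$. The $W^j$ are jointly Gaussian, and $|E[W^i_sW^j_t]|\leq\lambda^{i-j}t$ for $i<j$. As $\lambda\to\infty$, their finite-dimensional laws therefore converge to those of independent Brownian motions, and $\lambda^{2j}T\to\infty$. The variable $\sup_{s\geq0}(W^1_s-s/2)$ is exponential with mean one. Approximating the suprema from below by maxima over finite sets gives, for $u>0$,
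\begin{equation*}
\liminf_{\lambda\to\infty}P\left(\max_j\sup_{t\leq T}Z^j_t>u\right)\geq1-(1-e^{-u})^n\geq ne^{-u}-n^2e^{-2u}.
\end{equation*}
Integrating over $u>b$ and using Fatou's lemma,
\begin{equation}
\liminf_{\lambda\to\infty}\,(-r\beta(0))\geq ne^{-b}(1-ne^{-b}). \label{betaest}
\end{equation}

Step 2: We estimate $\kappa(0)$. Put $c=e^{\delta-b}$. Define a $C^1$ function $\varphi$ by $\varphi=0$ on $(-\infty,\delta]$ and
\begin{equation*}
\varphi'(z)=e^z\int_\delta^ze^{-y}\left(c-(y-b)^+\right)dy,\qquad z>\delta.
\end{equation*}
The integrand changes sign once, from positive to negative, and its integral over $(\delta,\infty)$ is zero. So $\varphi'\geq0$ and $\varphi\geq0$. Away from $z=\delta$ we have $\varphi''-\varphi'=c\,\mathbb{I}_{[z>\delta]}-(z-b)^+$. The process $e^{-rt}\varphi(Z^j_t)$ is non-negative and starts at zero. By It\^o's formula its drift is at most $\frac12\lambda^{2j}e^{-rt}(\varphi''-\varphi')(Z^j_t)$. Localisation and monotone convergence give, for every stopping time $\tau$,
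\begin{equation*}
E\left[\int_0^\tau(Z^j_t-b)^+e^{-rt}\,dt\right]\leq c\,E\left[\int_0^\tau\mathbb{I}_{[Z^j_t>\delta]}e^{-rt}\,dt\right].
\end{equation*}

Choose a continuous $\chi$ with $\mathbb{I}_{[z>\delta]}\leq\chi(z)\leq\mathbb{I}_{[z>\delta/2]}$. Summing over $j$, and applying Theorem \ref{lower} to the payoff $-\sum_j\chi(-\ip{a_j}{\cdot})$, we obtain
\begin{equation*}
-r\kappa(0)\leq c\sup_{\tau>0}E\Big[\sum_j\chi(Z^j_T)\,\Big\vert\,T<\tau\Big]\leq c\,E\Big[\sup_{t\geq0}\sum_j\mathbb{I}_{[Z^j_t>\delta/2]}\Big].
\end{equation*}
For $i<j$, consider separately the times before and after $\lambda^{-2i-1}$. The probability that $Z^i$ and $Z^j$ ever exceed $\delta/2$ together is at most
\begin{equation*}
P\Big(\sup_{s\leq1/\lambda}W^i_s>\delta/2\Big)+P\Big(\sup_{s\geq\lambda}(W^j_s-s/2)>0\Big),
\end{equation*}
which tends to zero. Hence $\limsup_{\lambda\to\infty}(-r\kappa(0))\leq e^{\delta-b}$. With (\ref{betaest}) this gives
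\begin{equation*}
\liminf_{\lambda\to\infty}\frac{\beta(0)}{\kappa(0)}\geq ne^{-\delta}(1-ne^{-b}).
\end{equation*}
It remains to choose $\delta$ small, $b$ large and then $\lambda$ large.

(2) Let $Z=\sqrt{2r}\,X$ and $g(x)=-(\sqrt{2r}\,|x|-b)^+$. We have $P(|Z_T|>u)=e^{-u}$ and $P(\sup_{t\leq T}|Z_t|>u)=1/\cosh u$. The function $G(x)=E[g(x+X_T)]/r$ is concave and even, so it is largest at $0$. For every $\tau>0$,
\begin{equation*}
\frac1rE[g(X_T)\mathbb{I}_{[T<\tau]}]=G(0)-E[e^{-r\tau}G(X_\tau)\mathbb{I}_{[\tau<\infty]}]\geq G(0)P(T<\tau),
\end{equation*}
with equality for $\tau=\infty$. Thus $-r\kappa(0)=-rG(0)=e^{-b}$. On the other hand, $-r\beta(0)=\int_b^\infty(\cosh u)^{-1}\,du\sim2e^{-b}$ as $b\to\infty$.
\end{proof}

\section{Irreversible investment problems}

This section applies the results to the problem of \cite[Section 5]{Sexton} with a $d$-dimensional state. The firm maximises
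\begin{equation*}
\Pi_x(\theta)=E\left[\int_0^\infty p(\theta_t)q(x+X_t)e^{-rt}\,dt-K\int_{[0,\infty)}e^{-rt}\,d\theta_t\right]
\end{equation*}
over the set $\mathcal{A}$ of increasing adapted c\`adl\`ag processes with $\theta_{0-}=0$ and $\int e^{-rt}\,d\theta_t\in L^2$. Here $K>0$, and $q:\R^d\to(0,\infty)$ is bounded and continuous. The function $p$ is continuous on $[0,\infty)$ with $p(0)=0$. On $(0,\infty)$ it has a continuous derivative which decreases strictly from $\infty$ to $0$. Let $\kappa$ and $\beta$ refer to the payoff $g=q$, and define
\begin{equation*}
L(x)=(p')^{-1}\left(K/\beta(x)\right),\qquad\widehat\theta_t=\sup_{0\leq s\leq t}L(x+X_s).
\end{equation*}
The function $L$ is bounded and continuous, so $\widehat\theta\in\mathcal{A}$. When $d=1$ and $q$ is strictly increasing, $\widehat\theta$ is the optimal control found in \cite{Sexton}.

\begin{theorem}
\label{invest}
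Let $p$, $q$ and $K$ be as above.
\begin{enumerate}
\item[(1)] For every L\'evy process, every $x$ and every $\theta\in\mathcal{A}$ we have $\Pi_x(\theta\vee\widehat\theta)\geq\Pi_x(\theta)$. Any optimal control dominates $\widehat\theta$.
\item[(2)] If Assumption 2 holds and $q$ is not a monotone ridge function, there is an initial state $x$ for which $\widehat\theta$ is not optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
For $l>0$ let $\sigma_l=\inf\{t\geq0\,\vert\,\theta_t>l\}$, and define $\widehat\sigma_l$ from $\widehat\theta$ in the same way. Since $q$ is bounded and $p$ grows at most linearly, Fubini's theorem gives
\begin{equation}
\Pi_x(\theta)=\int_0^\infty E\left[\int_{\sigma_l}^\infty\left(p'(l)q(x+X_t)-rK\right)e^{-rt}\,dt\right]dl. \label{layers}
\end{equation}

(1) Passing from $\theta$ to $\theta\vee\widehat\theta$ adds the interval from $\widehat\sigma_l$ to $\sigma_l\vee\widehat\sigma_l$ to the inner integral. On $\{\widehat\sigma_l<\infty\}$ put $y=x+X_{\widehat\sigma_l}$. Right-continuity gives $L(y)\geq l$, so Theorem \ref{lower} gives $\kappa(y)\geq\beta(y)\geq K/p'(l)$. By (\ref{ratio}) and the strong Markov property at $\widehat\sigma_l$, the added term has non-negative expectation. This proves the inequality. Since $p$ is strictly concave and $q>0$, there is at most one optimal control, so an optimal $\theta$ equals $\theta\vee\widehat\theta$.

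(2) By Theorem \ref{main} there is an $x$ with $\kappa(x)>\beta(x)$. Then $l^*=(p')^{-1}(K/\kappa(x))$ exceeds $L(x)$. By (\ref{layers}) and (\ref{ratio}),
\begin{equation*}
\Pi_x(\widehat\theta\vee l^*)-\Pi_x(\widehat\theta)\geq\int_0^{l^*}\left(p'(l)\kappa(x)-K\right)P(T<\widehat\sigma_l)\,dl.
\end{equation*}
The right side is positive, because $\widehat\sigma_l>0$ a.s.\ for $l>L(x)$.
\end{proof}

We end with the version for several assets of the perpetual put treated in \cite{Sexton}. After a change of num\'eraire it is the classical problem of investing with several cost factors; see \cite{CS}.

\begin{example}[Perpetual put on a basket]
Suppose that $\delta_i:=r-\log E[e^{X^i_1}]>0$ for each $i$. For $s\in(0,\infty)^d$ let
\begin{equation*}
V(s)=\sup_\tau E\Big[e^{-r\tau}\Big(K-\sum_is_ie^{X^i_\tau}\Big)^+\mathbb{I}_{[\tau<\infty]}\Big],
\end{equation*}
and let $\mathcal{D}=\{s\,\vert\,V(s)=K-\sum_is_i\}$ be the exercise region. Since $\tau=\infty$ is allowed, the positive part can be dropped. Take $g(x)=-\sum_i\delta_ie^{x_i}$ and $x_i=\log s_i$. Assumption 1 holds, because the Wiener-Hopf factorisation gives
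\begin{equation*}
E\Big[\sup_{t\leq T}e^{X^i_t}\Big]\,E\Big[\inf_{t\leq T}e^{X^i_t}\Big]=E[e^{X^i_T}]=r/\delta_i.
\end{equation*}
The strong Markov property gives $V(s)=-\sum_is_i-v(x,-K)$, so $s\in\mathcal{D}$ exactly when $\kappa(x)\geq-K$. By Theorem \ref{lower},
\begin{equation*}
\mathcal{D}\supset\mathcal{D}_\beta:=\Big\{s\,\Big\vert\,E\Big[\sup_{t\leq T}\sum_i\delta_is_ie^{X^i_t}\Big]\leq rK\Big\}.
\end{equation*}

The exercise threshold for the $i$th asset alone is $s_i^*=rK/(\delta_iE[\sup_{t\leq T}e^{X^i_t}])$. The supremum of a sum is at most the sum of the suprema, so $\mathcal{D}_\beta$ contains the simplex $\{\sum_is_i/s_i^*\leq1\}$. The inclusion is strict unless, almost surely, one point of $R_T$ maximises all the coordinates. For geometric Brownian motions this simplex is the inner bound of \cite{OS}. It was proposed in \cite{HO} as the exact region, which was disproved in \cite{CI} and \cite{NR}.

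In the Brownian case further points of $\mathcal{D}$ are found by comparing the payoff with a power function, as in \cite{Paulsen} and \cite{CI}. These are the points
\begin{equation}
s_i=\frac{K\gamma_i}{1+\sum_j\gamma_j},\qquad\text{where }\gamma_i>0\text{ and }\log E[e^{-\ip{\gamma}{X_1}}]=r. \label{power}
\end{equation}
We do not claim that $\mathcal{D}_\beta$ always contains them, but it can reach much further. Let $X^i_t=\sigma B^i_t-\sigma^2t/2$ for independent Brownian motions $B^i$ and $\sigma>0$, so that $\delta_i=r$. The constraint in (\ref{power}) reads $\sum_i(\gamma_i+\gamma_i^2)=2r/\sigma^2$. The vertices of the simplex are the limiting cases in which only one $\gamma_i$ is non-zero. Hence the simplex, the points (\ref{power}) and their convex hull all lie in
\begin{equation*}
\Big\{\sum_is_i\leq\frac{2r}{2r+\sigma^2}K\Big\},
\end{equation*}
whatever the dimension.

In contrast, $\mathcal{D}_\beta$ contains the point with equal coordinates and $\sum_is_i=K/E[\sup_{t\leq T}M_t]$, where $M_t=d^{-1}\sum_ie^{X^i_t}$. For fixed $t$, Doob's inequality gives
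\begin{equation*}
1\leq E\Big[\sup_{u\leq t}M_u\Big]\leq1+2\sqrt{(e^{\sigma^2t}-1)/d}.
\end{equation*}
The middle term is also at most $E[\sup_{u\leq t}e^{X^1_u}]$, which is integrable against $re^{-rt}\,dt$. By dominated convergence, $E[\sup_{t\leq T}M_t]\to1$ as $d\to\infty$. Since $\mathcal{D}\subset\{\sum_is_i\leq K\}$, the set $\mathcal{D}_\beta$ gives the exercise threshold on the diagonal exactly in the limit. The earlier explicit regions miss it by a factor of at least $1+\sigma^2/(2r)$ in that limit.
\end{example}

\end{document}
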